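\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\alg}{LU\_PRRP}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}

\title{How much can a panel reduce the growth factor?\\
Block LU with panel rank revealing pivoting on Gaussian matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \alg{} factorization of Khabou, Demmel, Grigori and Gu selects the $b$ pivot rows of a panel together, with multipliers bounded by a threshold $\tau$. We determine how much the panel width can reduce the growth of a typical matrix. We consider $n\times n$ Gaussian matrices in exact arithmetic, with $b\le n/2$ dividing $n$. We measure the block growth factor, which accounts for the trailing matrices between panels and leaves out the factorization of the diagonal blocks. All results hold with high probability.

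For $b\ge3\log^7n$, the smallest block growth factor over all row and column permutations is $n^{1/2}b^{-1/4}$, up to logarithmic factors. It is attained by a version of \alg{} with $\tau=1$, whose pivot search takes time exponential in $b$. With wide panels, block elimination can thus go polynomially below the $\sqrt n$ growth that no scalar elimination avoids.

We also show that for fixed $\tau$ and $b\to\infty$, every version of \alg{} has block growth at most $n^{1/2+o(1)}$, however its strong rank revealing QR factorizations are computed. When the panels are factored by QR with column pivoting alone, the block growth is at least of order $\sqrt n/\log^2n$ for every $b$.
\end{abstract}

\noindent\textbf{Keywords:} LU factorization, growth factor, random matrices, strong rank revealing QR factorization.

\section{Introduction}

The accuracy of an LU factorization is governed by the growth of the entries during elimination. With partial pivoting (GEPP) the growth factor can reach $2^{n-1}$, but on random matrices it is small \cite{TS}. For Gaussian matrices, Huang and Tikhomirov \cite{HT} proved a polynomial bound. Urschel \cite{U} recently proved the bound $\sqrt n\,e^{C\sqrt{\log n}}$, which settles a conjecture of Trefethen, and Spielman and Yu \cite{SY} bounded the probability of larger growth from below. The exponent $1/2$ cannot be improved by any pivot order, because the product of the pivots is $\pm\det A$, of typical magnitude $(n/e)^{n/2}n^{O(1)}$. For arbitrary matrices, Shah and Urschel \cite{SU} showed that some row order has polynomial growth.

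Khabou, Demmel, Grigori and Gu \cite{KDGG} proposed to choose $b$ pivot rows at a time. Their \alg{} algorithm applies a strong rank revealing QR (RRQR) factorization \cite{GE} to the transpose of each panel, so that all multipliers are at most $\tau$ in magnitude. The trailing matrices then grow by at most $(1+\tau b)^{n/b}$. They also observed that wider panels give less growth on random matrices. For $n=8192$ they report $39.4$ with $b=8$ and $23.8$ with $b=128$.

This raises a question that, to our knowledge, has not been studied: \emph{how much can a panel of width $b$ reduce the growth of a random matrix?} We answer it for the block growth factor $g_b$, the largest entry of a trailing matrix between two panels, relative to the largest entry of $A$. This is the quantity bounded by induction in \cite{KDGG}. Its role in the error analysis of block LU is discussed in \cite{DHS,LLD}. The determinant argument now gives only $g_b\ge c\sqrt{n/(b\log n)}$, so there is room for a gain of anything up to $\sqrt b$.

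In the first part of the paper we prove that \alg{} is stable on average. For fixed $\tau$ and $b\ge\log^4n$ we obtain $g_b\le C\tau\sqrt n\log^2n$, and for fixed $\tau$ and $b\to\infty$ we obtain $g_b\le n^{1/2+o(1)}$. These results do not follow from the analysis of GEPP in \cite{U}. That analysis uses that a pivot is chosen without looking at later columns, and that deleting unselected rows does not change the selection. \alg{} lacks the first property, and a strong RRQR factorization need not have the second. For $b=1$ our bound is polynomial, and weaker than Urschel's.

In the second part we show that the best possible gain is $b^{1/4}$, up to logarithmic factors. We describe a pivot selection that achieves it when $b\ge3\log^7n$, and we prove that no row and column permutations do better. For example, one step of block elimination with $b=n/2$ can have growth $n^{1/4+o(1)}$. The exponent has a heuristic explanation. Clearing away the $t$ smallest singular values of a leading block reduces the growth to about $\sqrt{n/t}$, and has probability about $e^{-t^2}$. A panel offers at most $e^{b\log n}$ choices, which pays for $t\approx\sqrt b$.

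Our selection takes time exponential in $b$. We show that greedy selections never obtain a polynomial gain. They include QR with column pivoting, which is the panel factorization used in the experiments of \cite{KDGG} on random matrices. Table~\ref{tab} collects the bounds.

\begin{table}[h]
\centering\small
\caption{Block growth factor of a Gaussian matrix, with high probability. Here $\lambda=\log n$, and $b\le n/2$ divides $n$.}\label{tab}
\begin{tabular}{|l|l|l|l|}
\hline
pivot selection & condition & $g_b$ & \\ \hline
any strong RRQR, $\tau$ fixed & $b\ge\lambda^4$ & $\le C\tau n^{1/2}\lambda^2$ & Theorem~\ref{th:all}\\
window pivoting, $\tau=1$ & $b\ge3\lambda^7$ & $\le Cn^{1/2}b^{-1/4}\lambda^{1/4}$ & Theorem~\ref{th:window}\\
all permutations & $b\ge\lambda$ & $\ge cn^{1/2}b^{-1/4}\lambda^{-3/4}$ & Theorem~\ref{th:lower}\\
QR with column pivoting & any $b$ & $\ge cn^{1/2}\lambda^{-2}$ & Theorem~\ref{th:greedy}\\ \hline
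\end{tabular}
\end{table}

Several ideas in the proofs come from earlier work. From \cite{HT,U} we take the union bound over pivot sets at dyadic scales, the removal of a few exceptional directions with fresh columns, and the description of unselected rows as conditioned Gaussians. Determinants of the covariance of the trailing matrix are also used in \cite{SY}. Our selection samples rows with probability proportional to a high power of a determinant. The power $2$ is volume sampling \cite{DRVW,AB}, whose guarantees give no gain here. We analyze the high power by Gaussian integration by parts with two independent samples, a standard device in spin glass theory \cite{T}.

The paper is organized as follows. Section~\ref{sec:all} presents the algebra and the bound for every version of \alg. Section~\ref{sec:window} introduces window pivoting and discusses its stability. Section~\ref{sec:lower} proves the matching lower bound, Section~\ref{sec:greedy} treats greedy selections, and Section~\ref{sec:concl} concludes. Appendix A proves the estimate on which window pivoting rests.

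\section{\alg{} on Gaussian matrices}\label{sec:all}

In this section we express the growth through a recursion on volumes, and we use it to bound the growth of every version of \alg.

\subsection{The algebra}

Throughout, $A$ is an $n\times n$ matrix with independent standard normal entries, $b\le n/2$ divides $n$, and $\lambda=\log n$. The letters $c,C$ denote positive absolute constants that may change from line to line, and $n$ is large. ``With high probability'' (w.h.p.) means with probability tending to one as $n\to\infty$, uniformly in the other parameters. We write $\norm\cdot$ for the Euclidean or spectral norm, $G^+$ for a pseudoinverse, and $\R^S$ for the vectors supported on $S$. Almost surely all square submatrices of $A$ are nonsingular, and we assume this.

For a multiple $k$ of $b$, let $S_k$ be the set of the first $k$ pivot rows. The trailing matrix $A^{(k)}$ is the Schur complement of $A(S_k,1:k)$, and
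\[
g_b=\max_{k=0,b,\dots,n-b}\norm{A^{(k)}}_{\max}/\norm A_{\max}.
\]
Thus $g_1$ is the usual growth factor. The algorithm of \cite{KDGG} finishes by applying GEPP to each diagonal block and updating its block row. That stage is not included in $g_b$.

We call a pivot selection a \emph{panel rule} if each $S_k$ depends only on the first $k$ columns of $A$ and on random choices independent of $A$. The \emph{multipliers} of a panel are the entries $\ell_{ij}$ of $L_{21}=\hat A_{21}\hat A_{11}^{-1}$, where $\hat A_{11}$ consists of the pivot rows of the current panel and $\hat A_{21}$ of its other rows. A \emph{version of \alg} is a panel rule with $|\ell_{ij}|\le\tau$. This is exactly the condition that \cite{KDGG} requires of the strong RRQR factorization.

Let $a_1,\dots,a_n$ be the columns of $A$. For $i\notin S_k$, let $w_i^{(k)}$ be the unique vector in $e_i+\R^{S_k}$ orthogonal to $a_1,\dots,a_k$. Then
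\begin{equation}\label{eq:w}
A^{(k)}_{ij}=\langle w_i^{(k)},a_j\rangle,\qquad
w_i^{(k)}=w_i^{(k-b)}-\sum_{j\in S_k\setminus S_{k-b}}\ell_{ij}w_j^{(k-b)}.
\end{equation}
For a panel rule, $w_i^{(k)}$ is independent of $a_j$ when $j>k$. Also $\sqrt\lambda\le\norm A_{\max}\le3\sqrt\lambda$ w.h.p. A union bound over the at most $n^3$ entries therefore gives, w.h.p.,
\begin{equation}\label{eq:gw}
g_b\le3\max_{i,k}\norm{w_i^{(k)}}.
\end{equation}

We use the following standard facts \cite{HMT,V}. Here $G$ is a $p\times q$ Gaussian matrix with $2\le p\le q$, $x$ is a standard Gaussian vector, and $t>0$.
\begin{itemize}
\item[(G1)] Each of the events $\norm G>\sqrt p+\sqrt q+t$ and $\norm{Bx}>\norm B_F+t\norm B$, with $B$ fixed, has probability at most $e^{-t^2/2}$.
\item[(G2)] $\Prob\{\norm{G^+}\ge te\sqrt q/(q-p+1)\}\le t^{-(q-p+1)}$ \cite[Proposition A.3]{HMT}.
\item[(G3)] The squared distances of the rows of $G$ from the span of the preceding rows are independent $\chi^2_q,\dots,\chi^2_{q-p+1}$ variables. Their product is $\det GG^T$.
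\item[(G4)] If $z_1,\dots,z_m$ have Gram determinant $\Delta>0$, then $\max_j|\langle x,z_j\rangle|\le\Delta^{1/(2m)}$ with probability at most $(2/\pi)^{m/2}$. (Bound the density of these $m$ inner products by its maximum.)
\end{itemize}

The next lemma will be applied both to the columns and to the rows of $A$.

\begin{lemma}\label{lem:vol}
Let $F\subset\R^n$ be a subspace, and let $c_1,\dots,c_m$ be linearly independent modulo $F$. Let $v_1,v_2,\dots$, at most $\dim F$ in number, have linearly independent projections on $F$. Let $u_j(c)$ be the shortest vector of $c+F$ orthogonal to $v_1,\dots,v_j$, and let $\Delta_j$ be the Gram determinant of $u_j(c_1),\dots,u_j(c_m)$. Then
\begin{equation}\label{eq:xi}
\xi_j:=\log\frac{\Delta_j}{\Delta_{j-1}}=\log\Bigl(1+\frac{\norm{P'v_j}^2}{\norm{Pv_j}^2}\Bigr),
\end{equation}
where $P$ and $P'$ project on mutually orthogonal subspaces, of dimensions $d=\dim F-j+1$ and $m$, determined by $v_1,\dots,v_{j-1}$. If $m$ is even and $v_j$ is a standard Gaussian vector independent of the preceding data, then $\xi_j$ is independent of these data and distributed as
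\begin{equation}\label{eq:exp}
\sum_{a=0}^{m/2-1}\frac{2E_a}{d+2a},\qquad E_a\text{ independent standard exponentials}.
\end{equation}
\end{lemma}

\begin{proof}
Let $P$ project on $F\cap\{v_1,\dots,v_{j-1}\}^\perp$. By minimality the vectors $u_{j-1}(c_i)$ are orthogonal to this space. Let $P'$ project on their span. One checks that
\[
u_j(c)=u_{j-1}(c)-\langle u_{j-1}(c),v_j\rangle\,Pv_j/\norm{Pv_j}^2 .
\]
The Gram matrix therefore increases by $yy^T/\norm{Pv_j}^2$, where $y_i=\langle u_{j-1}(c_i),v_j\rangle$, and this gives \eqref{eq:xi}. In the Gaussian case $e^{-\xi_j}$ has the law $\mathrm{Beta}(d/2,m/2)$. Its $s$-th moment is $\prod_{a<m/2}(d+2a)/(d+2a+2s)$, which is the Laplace transform of \eqref{eq:exp}.
\end{proof}

\subsection{Numerical stability}

Let $\theta=\log(1+\tau b)/b$, so that the worst case bound of \cite{KDGG} is $e^{\theta n}$. The same parameter controls the average case.

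\begin{theorem}\label{th:all}
Let $\tau\ge1$. For every panel rule, w.h.p.\ either some multiplier exceeds $\tau$ in magnitude or
\[
g_b\le C\tau\lambda^2\,n^{1/2+C(\theta+\theta^{1/3})}.
\]
In particular, for fixed $\tau$, every version of \alg{} satisfies w.h.p.\ $g_b\le n^{1/2+o(1)}$ if $b\to\infty$, and $g_b\le C\tau\lambda^2\sqrt n$ if $b\ge\lambda^4$.
\end{theorem}

\begin{proof}
We condition on the random choices of the rule. Let $m$ be the smallest even integer with
\[
m\ge\lambda\max\{1,\min(\lambda^2,\theta^{-2/3})\}.
\]
Let $D=qb$ be the smallest multiple of $b$ with $D\ge4m$, so that $q-1\le4m/b$. Put $r_0=\lfloor D/4\rfloor$ and $s=\lceil D/m\rceil$. Then $m\le r_0$, $b\le5r_0$ and $ms\le10r_0$.

If $k<D$ and the multipliers are bounded by $\tau$, then \eqref{eq:w} gives $\norm{w_i^{(k)}}\le(1+\tau b)^{q-1}\le e^{4m\theta}$. We now fix $k\ge D$ and put $k_0=k-D$. Each estimate below fails with probability $O(n^{-3})$, which allows a union bound over $k$.

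\emph{Step 1: volumes after $k_0$ columns.} For each support of size $s$, take a $1/2$-net of the unit vectors with that support. Let $\mathcal C$ be the union of these nets, with $|\mathcal C|\le(5n)^s$. Consider $R\supset S_{k_0}$ with $|R|=k_0+r_0$, and $c_1,\dots,c_m\in\mathcal C$. We apply Lemma~\ref{lem:vol} with $F=\R^R$ and $v_j=a_j$. We claim that, simultaneously for all these choices,
\begin{equation}\label{eq:rho}
\Delta_{k_0}\le\rho^{2m},\qquad\rho^2=C\frac nD\exp\bigl(C\lambda\sqrt{\lambda/m}\bigr).
\end{equation}
We may assume that the $c_i$ are independent modulo $F$, since otherwise $\Delta_{k_0}=0$.

Column $j\le k_0$ has $d=|R|-j+1>r_0$. We group the columns according to $d\in(r,2r]$, for $r=r_0,2r_0,4r_0,\dots$. For one group, let $j_0\ge0$ be the last multiple of $b$ before its first column. Then $R\supset S_{j_0}$ and $|R\setminus S_{j_0}|\le2r+b\le7r$. Given $a_1,\dots,a_{j_0}$, there are thus at most $n^{7r}(5n)^{ms}\le e^{Cr\lambda}$ choices of $(R,c_1,\dots,c_m)$.

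For each choice, the sum of the $\xi_j$ over the group is a sum of at most $rm/2$ independent exponentials with weights at most $2/r$. By Bernstein's inequality it exceeds its mean by more than $C(\sqrt{xm/r}+x/r)$ with probability at most $e^{-x}$. We take $x$ to be a large multiple of $r\lambda$. Since $m\ge\lambda$, the excess is at most $C\sqrt{m\lambda}$ for all choices. There are $O(\lambda)$ groups, the means add up to at most $m\log(n/r_0)$, and $\Delta_0\le1$. This proves \eqref{eq:rho}.

\emph{Step 2: a subspace that contains the large part of every row.} Let $w(c)$ be the vector of $c+\R^{S_{k_0}}$ orthogonal to $a_1,\dots,a_{k_0}$. It is linear in $c$. Fix one set $R$ as above, as a function of $S_{k_0}$, and let $\mathcal N=\R^R\cap\{a_1,\dots,a_{k_0}\}^\perp$. Then $\dim\mathcal N=r_0$, and $u_{k_0}(c)$ is the component of $w(c)$ orthogonal to $\mathcal N$.

Choose $c_1,\dots,c_m\in\mathcal C$ successively, each maximizing the distance of $w(c_i)$ from the span of $\mathcal N$ and the preceding $w(c_l)$. These distances are nonincreasing, and by \eqref{eq:rho} their product is at most $\rho^m$. Hence the space $U$ spanned by $\mathcal N$ and $w(c_1),\dots,w(c_m)$ has dimension at most $D/2$, and $\dist(w(c),U)\le\rho$ on $\mathcal C$. By the net property, this distance is at most $2\rho\norm c$ whenever $c$ has at most $s$ nonzero entries. Let $e(c)$ be the component of $w(c)$ orthogonal to $U$. Splitting $c$ into $m+1$ pieces, we get
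\begin{equation}\label{eq:sparse}
\norm{e(c)}\le2\sqrt{m+1}\,\rho\norm c\quad\text{if $c$ has at most $D+1$ nonzero entries}.
\end{equation}

\emph{Step 3: the next $D$ columns.} The matrix $G=[a_{k_0+1},\dots,a_k]$ is independent of $U$ and of the map $e$. Since $D\ge4\lambda$, (G2) gives $\norm u\le C\norm{G^Tu}/\sqrt D$ for all $u\in U$. By (G1) and a union bound over $n^{D+1}$ supports, $\norm{G^Te(c)}\le C\sqrt{D\lambda}\,\norm{e(c)}$ for all $c$ as in \eqref{eq:sparse}.

Now $w_i^{(k)}=w(c)$ for a vector $c$ supported on $\{i\}\cup(S_k\setminus S_{k_0})$, and $G^Tw(c)=0$. Write $w(c)=u+e(c)$ with $u\in U$. Then $G^Tu=-G^Te(c)$, and so
\[
\norm{w_i^{(k)}}\le C\sqrt\lambda\,\norm{e(c)}\le C\sqrt{\lambda m}\,\rho\norm c .
\]
Suppose that the multipliers are bounded by $\tau$. If $q=1$, then $\norm c\le2\tau\sqrt b$. If $q\ge2$, then \eqref{eq:w} gives $\norm c_1\le(1+\tau b)^{2(q-1)}\le e^{8m\theta}$. As $b\le D$, in both cases
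\[
\norm{w_i^{(k)}}\le C\tau\sqrt{\lambda mn}\,\exp\bigl(C\lambda\sqrt{\lambda/m}+8m\theta\bigr).
\]
By the choice of $m$ we have $m\le2\lambda^3$, $\lambda\sqrt{\lambda/m}\le1+\lambda\theta^{1/3}$ and $m\theta\le2\lambda(\theta+\theta^{1/3})$. The theorem follows from \eqref{eq:gw}.
\end{proof}

The theorem also covers the communication avoiding algorithm CALU\_PRRP of \cite{KDGG}. A tournament of height $H$ is a panel rule with multipliers at most $\tau(\tau b)^H$, and this value then takes the place of $\tau$.

\section{\alg{} with window pivoting}\label{sec:window}

In this section we present a version of \alg{} whose growth is smaller by a factor of nearly $b^{1/4}$.

\subsection{Matrix algebra}

The trailing matrix $A^{(k)}$ depends on the set $S_k$, and not on the order in which its rows were chosen. We can therefore improve each panel boundary separately, by rearranging the rows near it. Fix an integer $h\le b/2$ and put
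\begin{equation}\label{eq:beta}
\beta=\tfrac1{40}\sqrt{h/\log h}.
\end{equation}

\medskip\noindent\textbf{Window pivoting.} For $k=b,2b,\dots,n-b$, set $S_k=\{1,\dots,k-h\}\cup T$. Here $T$ is an $h$-subset of the window $\{k-h+1,\dots,k+h\}$, drawn with probability proportional to $|\det A(S_k,1:k)|^\beta$.
\medskip

The windows are disjoint, so the sets $S_k$ are nested. Up to sign, $\det A(S_k,1:k)$ is $\det A(S_{k-b},1:k-b)$ times the determinant of the pivot block of the current panel. The rule can therefore be applied to the current panel alone, by evaluating $\binom{2h}h$ determinants. Given $A$, the law of $S_k$ does not depend on the earlier choices.

The analysis reduces to the following estimate, proved in Appendix A. For comparison, volume sampling guarantees only $\norm{Z_T^{-1}}_F^2=O(h)$ on average \cite{AB}.

\begin{proposition}\label{prop}
Let $Z$ be a $2h\times h$ Gaussian matrix, with $h$ large. Draw a set $T$ of $h$ rows with probability
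\[
\mu_Z(T)=|\det Z_T|^\beta/\Phi(Z),\qquad\Phi(Z)=\sum_{T'}|\det Z_{T'}|^\beta .
\]
With probability at least $1-e^{-h^{1/3}}$,
\begin{gather}
\norm{Z_T^{-1}}_F^2\le C\sqrt{h\log h},\qquad\norm{Z_T^{-1}}^2\le Ch^{1/3}\sqrt{\log h},\label{eq:p1}\\
\max_j\norm{Z_T^{-1}e_j}^2\le Ch^{-1/6}\log h.\label{eq:p2}
\end{gather}
\end{proposition}

\subsection{Numerical stability of window pivoting}

\begin{theorem}\label{th:window}
Let $\lambda^7\le h\le b/2$. W.h.p., all multipliers of window pivoting are at most $1$ in magnitude, and
\[
g_b\le Cn^{1/2}\Bigl(\frac{\log h}h\Bigr)^{1/4}.
\]
\end{theorem}

Window pivoting can thus be followed by the exchanges of \cite{GE} to obtain a version of \alg{} for any $\tau\ge1$. W.h.p.\ no exchange is made.

\begin{proof}
Fix $k$. Let $M=A(1:k-h,1:k)$, and let the columns of $N$ be an orthonormal basis of $\ker M$, chosen as a function of $M$. For $i>k-h$, write the row $x_i=A(i,1:k)$ as
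\[
x_i=y_iM+z_iN^T,\qquad y_i=x_iM^+,\quad z_i=x_iN .
\]
Given $M$, all the $y_i$ and $z_i$ are independent. The $z_i$ are standard Gaussian in $\R^h$, and the $y_i$ have covariance $(MM^T)^{-1}$. Let $Z$ be formed by the $z_i$ of the window. Since $|\det A(S_k,1:k)|=(\det MM^T)^{1/2}|\det Z_T|$, the set $T$ is drawn as in Proposition~\ref{prop}. We may assume \eqref{eq:p1} and \eqref{eq:p2} for all $k$, because $h\ge\lambda^7$.

For $i\notin S_k$, put $\ell_i=z_iZ_T^{-1}$. Let $x_T$ and $y_T$ be the matrices with rows $x_j$ and $y_j$, $j\in T$. Then
\[
x_i=\ell_ix_T+(y_i-\ell_iy_T)M.
\]
So the entries of $w_i^{(k)}$ on $S_k$ are, up to sign, those of $\ell_i$ and of $y_i-\ell_iy_T$. By \eqref{eq:w} they include the multipliers of row $i$ in this panel.

We first bound $\ell_i$. If $i$ is outside the window, then $z_i$ is independent of $(Z,T)$. By (G1), with probability $1-O(n^{-3})$,
\begin{equation}\label{eq:ell}
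\norm{\ell_i}\le\norm{Z_T^{-1}}_F+3\sqrt\lambda\,\norm{Z_T^{-1}},\qquad
\norm{\ell_i}_\infty\le3\sqrt\lambda\max_j\norm{Z_T^{-1}e_j}.
\end{equation}
If $i$ is in the window, we condition on $T$ and on the other rows of $Z$. The density of $z_i$ with respect to the Gaussian measure $\gamma$ is then proportional to $1/\Phi$. As a function of $z_i$, $\Phi$ is even and convex, so $1/\Phi$ is a mixture of indicators of symmetric convex sets. The Gaussian correlation inequality \cite{R} states that $\gamma(\mathcal K\cap\mathcal K')\ge\gamma(\mathcal K)\gamma(\mathcal K')$ for closed symmetric convex sets. Since \eqref{eq:ell} defines such a set, it holds with at least the same probability as before. As $\sqrt\lambda\le h^{1/14}$, we obtain
\[
\norm{\ell_i}\le C(h\log h)^{1/4},\qquad\norm{\ell_i}_\infty\le Ch^{1/14-1/12}\sqrt{\log h}=o(1).
\]

Given $M$, $T$ and all the $z_j$, the vector $y_i-\ell_iy_T$ is centered Gaussian with covariance $(1+\norm{\ell_i}^2)(MM^T)^{-1}$. By (G3), each diagonal entry of $(MM^T)^{-1}$ is the reciprocal of a $\chi^2_{h+1}$ variable. So, with probability $1-Cne^{-ch}$, all these entries are at most $2/h$, and $\norm{M^+}\le C\sqrt n/h$ by (G2). Hence, with probability $1-O(n^{-3})$,
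\begin{align*}
\norm{y_i-\ell_iy_T}_\infty&\le C(h\log h)^{1/4}\sqrt{\lambda/h}=o(1),\\
\norm{y_i-\ell_iy_T}&\le C(h\log h)^{1/4}\bigl(\sqrt{n/h}+\sqrt{\lambda n}/h\bigr)\le Cn^{1/2}(\log h/h)^{1/4}.
\end{align*}
A union bound over $i$ and $k$, together with \eqref{eq:gw}, completes the proof.
\end{proof}

\section{Lower bounds on the growth factor}\label{sec:lower}

In this section we show that the gain $b^{1/4}$ is optimal, even if both the rows and the columns are permuted with full knowledge of $A$.

\begin{theorem}\label{th:lower}
W.h.p., for all permutation matrices $\Pi_1$ and $\Pi_2$, block elimination of $\Pi_1A\Pi_2$ without further pivoting has
\[
g_b\ge c\,n^{1/2}(b+\lambda)^{-1/4}\lambda^{-3/4}.
\]
\end{theorem}

\begin{proof}
The proof does not use that $b$ divides $n$, and it only looks at trailing matrices $A^{(k)}$ with $k$ a multiple of $b$. Replacing $b$ by a multiple in $[100\lambda,200\lambda]$ if necessary, we may assume that $b\ge100\lambda$. Let $t$ be the smallest even integer with $t^2\ge24b\lambda$, so that $48\lambda\le t\le b$. Put $q=\lfloor n/(2b)\rfloor$ and $K=qb$. Then $n/4\le K\le n/2$ and $K+b\le n$. Below, $k$ ranges over $b,2b,\dots,K$.

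We show that, without pivoting, some $A^{(k)}$ has an entry of magnitude at least $c\sqrt{n/t}$, except with probability $O(e^{-3n\lambda})$. This suffices, since there are at most $e^{2n\lambda}$ pairs of permutations and $\norm A_{\max}\le3\sqrt\lambda$ w.h.p.

For each $k$ we apply Lemma~\ref{lem:vol} to the rows $x_1,\dots,x_k\in\R^n$ of $A$, with $F=\R^{\{1,\dots,k\}}$. For $i,j>k$ we then have $A^{(k)}_{ij}=\langle x_i,u_k(e_j)\rangle$.

\emph{Step 1: a telescoping product.} Let $\Gamma_k$ be the Gram determinant of the vectors $u_{k-b}(e_j)$, $k<j\le k+b$. Write $V(p,r)=\det BB^T$ for $B=A(1:p,1:r)$, with $V(0,r)=1$. Let $M=A(1:k-b,1:k)$ and $B_2=A(1:k-b,k+1:k+b)$. The Gram matrix in question is $I+B_2^T(MM^T)^{-1}B_2$, so
\[
\Gamma_k=\frac{V(k-b,k+b)}{V(k-b,k)}=\frac{V(k,k+b)}{V(k-b,k)\,Q_k},\qquad Q_k=\frac{V(k,k+b)}{V(k-b,k+b)}.
\]
Therefore $\prod_k\Gamma_k=V(K,K+b)/\prod_kQ_k$.

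By (G3), the numerator is a product of independent $\chi_d^2$ variables with $d=b+1,\dots,K+b$. The denominator is a product of $K$ independent $\chi^2_d$ variables with $b<d\le2b$, because each $Q_k$ involves new rows. Stirling's formula gives $\E(\chi_d^2/d)^{\pm d/4}\le C^d$. Hence $\E(\chi_d^2/d)^{\pm b/4}\le C^b$ for $d\ge b$, by Jensen's inequality. Markov's inequality now shows that, except with probability $2e^{-bK/4}\le e^{-3n\lambda}$,
\begin{equation}\label{eq:tele}
\prod_k\Gamma_k\ge c^KK!/(2b)^K\ge(cn/b)^K .
\end{equation}

\emph{Step 2: the last $b$ rows enlarge a $t$-dimensional volume.} Among the $b$ vectors $u_{k-b}(e_j)$ choose $t$ successively, each at maximal distance from the span of those already chosen. Their Gram determinant is at least $\Gamma_k^{t/b}$. Their index set $J_k$ depends only on the first $k-b$ rows. By Lemma~\ref{lem:vol}, the Gram determinant $\Delta^{(k)}$ of the vectors $u_k(e_j)$, $j\in J_k$, satisfies
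\[
\Delta^{(k)}\ge\Gamma_k^{t/b}e^{X_k}.
\]
Here the $X_k$ are independent, and each is a sum of independent variables \eqref{eq:exp} with $m=t$ and $d=1,\dots,b$. Thus
\[
\E e^{-tX_k/2}\le\prod_{d=1}^b\Bigl(\frac{d+t}{d+2t}\Bigr)^{t/2}=\prod_{i=1}^t\Bigl(\frac{t+i}{b+t+i}\Bigr)^{t/2}\le\Bigl(\frac{2t}b\Bigr)^{t^2/2}.
\]
It follows that $\sum_kX_k\ge qt\log(b/(2et))$, except with probability $e^{-qt^2/2}\le e^{-3n\lambda}$. Together with \eqref{eq:tele} this gives $\prod_k\Delta^{(k)}\ge(cn/t)^{qt}$. So $\Delta^{(k)}\ge(cn/t)^t$ for some $k$.

\emph{Step 3: a large entry.} For each $k$, at least $n/2$ rows come after row $k$, and they are independent of the first $k$ rows. By (G4), the probability that $\norm{A^{(k)}}_{\max}\le(\Delta^{(k)})^{1/(2t)}$ is at most $(2/\pi)^{tn/4}\le e^{-5n\lambda}$. A union bound over $k$ finishes the proof.
\end{proof}

\begin{corollary}
Suppose that $b\to\infty$. W.h.p., the minimum of $g_b$ over all row and column permutations is $n^{1/2+o(1)}b^{-1/4}$, and a version of \alg{} with $\tau=1$ attains this order.
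\end{corollary}

\begin{proof}
The lower bound is Theorem~\ref{th:lower}. If $b\ge3\lambda^7$, we use Theorem~\ref{th:window} with $h=\lfloor b/2\rfloor$. Otherwise $b=n^{o(1)}$, and we apply Theorem~\ref{th:all} to the rule that chooses a pivot block of largest absolute determinant. Its multipliers are at most $1$ by Cramer's rule.
\end{proof}

\section{Greedy panel factorizations}\label{sec:greedy}

In this section we show that choosing the rows of a panel one at a time loses the polynomial gain. We call a selection \emph{greedy} if, for each $i$, the $i$-th pivot row $x_i\in\R^n$ is the remaining row $x$ of $A$ that maximizes a measurable score $\phi_i(x;x_1,\dots,x_{i-1})$, with ties of probability zero.

GEPP is greedy. So is QR with column pivoting applied to the transposed panels. Its score is the distance of the panel row of $x$ from the span of the panel rows already chosen, and the panel row of $x$ is determined by $x$ and the earlier pivot rows.

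\begin{theorem}\label{th:greedy}
For every greedy selection and every $b$, w.h.p.\ $g_b\ge c\sqrt n/\lambda^2$.
\end{theorem}

\begin{proof}
Let $K=b\lfloor n/(2b)\rfloor$. Given the indices and values of $x_1,\dots,x_{i-1}$, the other rows are independent Gaussian vectors conditioned to lie in
\[
\mathcal K_i=\{x:\ \phi_l(x;x_1,\dots,x_{l-1})<\phi_l(x_l;x_1,\dots,x_{l-1})\text{ for all }l<i\}.
\]
These sets decrease with $i$. There are at most $n^K$ index sequences for the first $K$ pivots, and the other $n-K$ rows must all lie in $\mathcal K_{K+1}$. Therefore
\[
\Prob\{\gamma(\mathcal K_{K+1})<n^{-2}\}\le n^Kn^{-2(n-K)}\le n^{-n/2}.
\]
Let $\mathcal B_i$ be any set determined by $x_1,\dots,x_{i-1}$ with $\gamma(\mathcal B_i)\le n^{-6}$. When $\gamma(\mathcal K_i)\ge n^{-2}$, the conditional probability that some remaining row lies in $\mathcal B_i$ is at most $n^{-3}$. So w.h.p.\ $x_i\notin\mathcal B_i$ for all $i\le K+1$.

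Let $m=\lceil\lambda^3\rceil$. We apply \eqref{eq:xi} to $v_j=x_j$, with $F=\R^{\{1,\dots,K\}}$ and $c_l=e_{K+l}$ for $l\le m$. Suppose that $d=K-j+1\ge m$. By the tail bounds for $\chi^2$ variables, outside a set of Gaussian measure $n^{-6}$ we have $\norm{P'x}^2\ge(1-C/\lambda)m$ and $\norm{Px}^2\le(1+C/\lambda)d$. Hence w.h.p.\ $\xi_j\ge(1-C/\lambda)m/(d+m)$ for all these $j$. The other $\xi_j$ are nonnegative and $\Delta_0=1$, so
\[
\log\Delta_K\ge(1-C/\lambda)\,m\log\frac K{2m},\qquad\Delta_K^{1/m}\ge cn/m .
\]
Finally we take for $\mathcal B_{K+1}$ the set in (G4) for the vectors $u_K(c_l)$. It has measure at most $(2/\pi)^{m/2}\le n^{-6}$. So w.h.p.\ the row of $A^{(K)}$ that corresponds to $x_{K+1}$ has an entry of magnitude at least $c\sqrt{n/m}$. We conclude by dividing by $\norm A_{\max}\le3\sqrt\lambda$.
\end{proof}

The same computation shows that the exponent $1/2$ in Theorem~\ref{th:all} is sharp. Let $h=\lceil\lambda^7\rceil\le b/2$ and use window pivoting, whose multipliers are at most $1$ w.h.p. Rows $1,\dots,K-h$ are pivot rows and are unconditioned Gaussian vectors. The terms with $d>h$ therefore give $\Delta_K^{1/m}\ge cn/h$. Row $n$ is independent of the first $K$ pivot rows, so (G4) gives $g_b\ge c\sqrt n/\lambda^4$ w.h.p.

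\section{Conclusions}\label{sec:concl}

We have determined the range of the block growth factor of \alg{} on Gaussian matrices. For fixed $\tau$ and $b\ge3\log^7n$, every version lies between $n^{1/2}b^{-1/4}$ and $n^{1/2}$, up to logarithmic factors and with high probability, and both ends are attained. No permutation of rows and columns goes below this range, and QR with column pivoting does not go polynomially below $n^{1/2}$.

Several questions remain. The powers of $\log n$ in our bounds do not match. Theorem~\ref{th:greedy} does not cover the exchanges that the algorithm of Gu and Eisenstat may perform after column pivoting. More generally, we do not know whether any selection running in polynomial time gains a power of $b$.

\begin{thebibliography}{99}\small
\bibitem{AB} H. Avron and C. Boutsidis, Faster subset selection for matrices and applications, SIAM J. Matrix Anal. Appl. 34 (2013).
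\bibitem{DHS} J. W. Demmel, N. J. Higham and R. S. Schreiber, Stability of block LU factorization, Numer. Linear Algebra Appl. 2 (1995).
\bibitem{DRVW} A. Deshpande, L. Rademacher, S. Vempala and G. Wang, Matrix approximation and projective clustering via volume sampling, Theory Comput. 2 (2006).
\bibitem{GE} M. Gu and S. C. Eisenstat, Efficient algorithms for computing a strong rank-revealing QR factorization, SIAM J. Sci. Comput. 17 (1996).
\bibitem{HMT} N. Halko, P. G. Martinsson and J. A. Tropp, Finding structure with randomness, SIAM Rev. 53 (2011).
\bibitem{HT} H. Huang and K. Tikhomirov, Average-case analysis of the Gaussian elimination with partial pivoting, arXiv:2206.01726.
\bibitem{KDGG} A. Khabou, J. W. Demmel, L. Grigori and M. Gu, LU factorization with panel rank revealing pivoting and its communication avoiding version, arXiv:1208.2451.
\bibitem{LLD} N. Lindquist, P. Luszczek and J. Dongarra, The stability of block eliminations and additive modifications, arXiv:2509.07305.
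\bibitem{R} T. Royen, A simple proof of the Gaussian correlation conjecture extended to multivariate gamma distributions, Far East J. Theor. Stat. 48 (2014).
\bibitem{SU} R. Shah and J. Urschel, Entry growth in Gaussian elimination, arXiv:2608.19189.
\bibitem{SY} D. A. Spielman and X. Yu, Large growth happens: Gaussian elimination with partial pivoting on random matrices, arXiv:2610.08701.
\bibitem{T} M. Talagrand, Mean Field Models for Spin Glasses, Vol. I, Springer, 2011.
\bibitem{TS} L. N. Trefethen and R. S. Schreiber, Average-case stability of Gaussian elimination, SIAM J. Matrix Anal. Appl. 11 (1990).
\bibitem{U} J. Urschel, On the growth factor of random matrices, arXiv:2610.06785.
\bibitem{V} R. Vershynin, High-Dimensional Probability, Cambridge University Press, 2018.
\end{thebibliography}

\section*{Appendix A}

We prove Proposition~\ref{prop}. Put $\eta=\sqrt{h\log h}$, so that $\beta\eta=h/40$, and put $p=\lceil h^{1/3}\rceil$. Let $Y=Y_T$ be the $2h\times h$ matrix equal to $Z_T^{-T}$ in the rows of $T$ and to zero elsewhere. It is the gradient of $\log|\det Z_T|$ with respect to $Z$. We define
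\begin{gather*}
\Lambda=Y^TY=(Z_T^TZ_T)^{-1},\qquad s_1=\tr\Lambda,\qquad s_2=\tr\Lambda^2,\\
f=s_1^2+ps_2,\qquad D=s_1I+p\Lambda,\qquad B=f^pD .
\end{gather*}
Then
\begin{equation}\label{eq:trB}
\tr(B\Lambda)=f^{p+1},\qquad\tr B\le2hf^{p+1/2}.
\end{equation}
Given $Z$, let $T'$ be a second, independent sample from $\mu_Z$. Primes denote the corresponding quantities, and $\E$ averages over $Z$, $T$ and $T'$.

\paragraph{Step 1: two samples differ in many rows.}
We show that there is an event $\mathcal G$, depending only on $Z$ and of probability at least $1-e^{-c\sqrt h}$, on which the following hold.
\begin{itemize}
\item[(a)] $\norm Z\le4\sqrt h$, and $\norm{Z_R^Ty}\ge c\sqrt h\norm y$ for all $y$ and all sets $R$ of at most $3h/4$ rows.
\item[(b)] For every $T$, $\mu_Z\{T':|T\cap T'|\le3h/4\}\ge1/2$.
\end{itemize}
Property (a) follows from (G1), (G2) and a union bound over at most $4^h$ sets.

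For (b), let $T$ be fixed and $q=\lceil\sqrt{h/\log h}\rceil$. By (G3),
\[
\E(\det Z_T)^{2q}=\prod_{a<q}\prod_{d=1}^h(d+2a)\le(h!)^q(h+1)^{q^2}\le(h!)^qe^{2h}.
\]
By Markov's inequality and a union bound, with probability at least $1-e^{-h}$ all sets $T$ satisfy $(\det Z_T)^2\le h!\,e^{5\eta}$.

In the other direction, $\E\chi_d^{-1/2}\le d^{-1/4}(1+C/d)$ gives $\E|\det Z_T|^{-1/2}\le h^C(h!)^{-1/4}$. So a fixed $T$ has $(\det Z_T)^2<h!\,e^{-\eta}$ with probability at most $h^Ce^{-\eta/4}$. Except with twice this probability, at least half of all sets satisfy the opposite inequality. On these two events,
\[
\max_T\mu_Z(T)\le2e^{3\beta\eta}\binom{2h}h^{-1}=2e^{3h/40}\binom{2h}h^{-1}.
\]
By Hoeffding's inequality for sampling without replacement, the fraction of sets $T'$ with $|T\cap T'|>3h/4$ is at most $e^{-h/8}$. Their total mass is at most $2e^{-h/20}$, which proves (b).

Assume (a), and suppose that $R=T\cap T'$ has at most $3h/4$ elements. For $x\in\R^h$, the vector $y=Yx$ satisfies $Z^Ty=x$. Hence
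\[
c\sqrt h\,\norm{y_R}\le\norm x+4\sqrt h\,\norm{y_{T\setminus R}}.
\]
Since $Y'$ vanishes on $T\setminus R$, we also have $\norm{y_{T\setminus R}}\le\norm{(Y-Y')x}$. Therefore
\begin{equation}\label{eq:deloc}
(Y-Y')^T(Y-Y')\succeq c\Lambda-I/h .
\end{equation}

\paragraph{Step 2: a crude moment bound.}
Let $\omega=\norm{ZZ_T^{-1}}_{\max}\ge1$. By Cramer's rule, the entries of $ZZ_T^{-1}$ outside the rows of $T$ are the ratios $\pm\det Z_{T''}/\det Z_T$, where $T''$ differs from $T$ in one row. Each set has $h^2$ such neighbours, so $\E(\omega^\beta\mid Z)\le1+h^2$. Moreover $s_1\le2h^2\omega^2\norm{Z^+}^2$, and (G2) gives $\E\norm{Z^+}^r\le2$ for $r\le h/2$. Since $8p+8\le\beta$ for large $h$, we obtain $\E f^{2p+2}\le h^{Cp}$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:bad}
\E\bigl(f^{p+1}1_{\mathcal G^c}\bigr)\le h^{Cp}e^{-c\sqrt h}\le1 .
\end{equation}

\paragraph{Step 3: integration by parts.}
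Let $\Xi=\sum_T\mu_Z(T)\,Y_TB_T$, a vector field on the space of $2h\times h$ matrices. The entries of $Y_TB_T$ are rational functions with denominator $(\det Z_T)^{4p+3}$, and $\beta>4p+4$. So $\Xi$ is continuously differentiable where $Z$ has full rank, a set that contains almost every line parallel to a coordinate axis. By Step 2, $\Xi$ is square integrable and its derivatives are integrable. Gaussian integration by parts thus gives $\E\dv\Xi=\E\langle Z,\Xi\rangle$, with the Frobenius inner product.

We have $\nabla\mu_Z(T)=\beta\mu_Z(T)\bigl(Y_T-\E(Y'\mid Z)\bigr)$ and $\langle Z,YB\rangle=\tr B$. Hence
\begin{equation}\label{eq:ibp}
\beta\,\E\langle Y-Y',YB\rangle=\E\tr B-\E\dv(YB),
\end{equation}
where the divergence on the right is taken with $T$ fixed.

To bound the right side, we identify $Y$ with $Z_T^{-T}$. Its derivative in a direction $H$ is $-YH^TY$. The linear map $H\mapsto PH^TQ$ has trace $\langle P,Q\rangle$, and $H\mapsto PHQ$ has trace $\tr P\tr Q$. Therefore
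\[
\dv Y=-s_1,\qquad\dv(Y\Lambda)=\dv(YY^TY)=-s_1^2-2s_2 .
\]
For a symmetric matrix $W$, the derivative of $\Lambda$ in the direction $YW$ is $-2\Lambda W\Lambda$. So the derivative of $s_1$ along $Y$ is $-2s_2$, and that of $f$ along $YD$ is $-4\tr(D\Lambda D\Lambda)\ge-4f^2$. It follows that $\dv(YD)=-(1+p)(s_1^2+2s_2)$, and that
\begin{equation}\label{eq:div}
-\dv(YB)\le(1+p)f^{p+1}+4pf^{p+1}\le6pf^{p+1}.
\end{equation}

For the left side of \eqref{eq:ibp}, we use the identity
\[
\langle Y-Y',YB-Y'B'\rangle=\tfrac12\tr\bigl[(B+B')(Y-Y')^T(Y-Y')\bigr]+\tfrac12\tr\bigl[(B-B')(\Lambda-\Lambda')\bigr].
\]
The last term is nonnegative, because $B$ is the gradient of the convex function $\Lambda\mapsto f^{p+1}/(2p+2)$. By the symmetry between $T$ and $T'$,
\[
\E\langle Y-Y',YB\rangle\ge\tfrac12\E\tr\bigl[B(Y-Y')^T(Y-Y')\bigr].
\]
This trace is always nonnegative. On $\mathcal G$, for at least half of the mass of $T'$, it is at least $cf^{p+1}-2f^{p+1/2}$, by (b), \eqref{eq:deloc} and \eqref{eq:trB}. Combining this with \eqref{eq:trB} and \eqref{eq:bad}--\eqref{eq:div}, we get
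\[
c\beta\bigl(\E f^{p+1}-1\bigr)\le Ch\,\E f^{p+1/2}+6p\,\E f^{p+1}.
\]
Since $p=o(\beta)$, this gives $\E f^{p+1}\le C\eta\,\E f^{p+1/2}+2$. By H\"older's inequality, $(\E f^{p+1})^{1/(2p+2)}\le C\eta$. Markov's inequality then shows that the event $\mathcal E=\{f\le C\eta^2\}$, for a suitable $C$, has probability at least $1-e^{-2p}$. On $\mathcal E$ we have $s_1\le C\eta$ and $\norm\Lambda\le\sqrt{f/p}\le Ch^{1/3}\sqrt{\log h}$. This is \eqref{eq:p1}.

\paragraph{Step 4: the columns of $Z_T^{-1}$.}
These columns are the nonzero rows of $Y$. We compare one of them with a random combination of all of them.

Let $H$ be a Householder reflection of $\R^{2h}$. By the Cauchy--Binet formula, the vector of $h\times h$ minors of $HZ$ is obtained from that of $Z$ by the $h$-th compound matrix of $H$, which is orthogonal. A minor $\det H(T_1,T_2)$ with $|T_1\setminus T_2|\ge2$ vanishes, since two of its rows are proportional. The compound matrix therefore has at most $1+h^2$ nonzero entries in each row and column. Its $\ell_1$ and $\ell_\infty$ operator norms are at most $2h$, and by interpolation so is its $\ell_\beta$ norm. Since $H^2=I$, we get
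\begin{equation}\label{eq:refl}
\Phi(Z)\le(2h)^\beta\,\Phi(HZ).
\end{equation}

Fix $T$, an index $j\in T$ and a unit vector $u\in\R^T$, and let $H$ exchange $e_j$ and $u$. The substitution $Z\mapsto HZ$ preserves the Gaussian measure, $|\det Z_T|$ and $\Lambda$, and it replaces $e_j^TY$ by $u^TY$. By \eqref{eq:refl}, for every $\delta>0$,
\[
\E_Z\bigl[\mu_Z(T)1_{\mathcal E}1\{\norm{e_j^TY}>\delta\}\bigr]\le(2h)^\beta\,\E_Z\bigl[\mu_Z(T)1_{\mathcal E}1\{\norm{u^TY}>\delta\}\bigr].
\]
We take $\delta^2=C_1h^{-1/6}\log h$ and average over $u$ uniform on the unit sphere of $\R^T$. On $\mathcal E$, the function $u\mapsto\norm{u^TY}$ has mean at most $\sqrt{s_1/h}\le\delta/2$ and Lipschitz constant $\norm\Lambda^{1/2}$. By concentration on the sphere \cite{V}, it exceeds $\delta$ with probability at most
\[
2\exp(-ch\delta^2/\norm\Lambda)\le2e^{-cC_1\eta}.
\]
Also $(2h)^\beta\le e^\eta$. We choose $C_1$ large and sum over $j\in T$ and over $T$. The probability that $\mathcal E$ holds and \eqref{eq:p2} fails is then at most $e^{-\eta}$. Since $e^{-2p}+e^{-\eta}\le e^{-h^{1/3}}$, the proposition is proved. \qed

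\end{document}
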